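# Square-Root Trust: How Much Real Evidence Can a World Model Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is handed a world model must spend real episodes before it can rely on it. We ask how much cheaper this audit can be than learning a model from nothing, when the certificate must cover a whole class of behaviors so that it can be reused. The saving is at most a square root. For every class of deterministic behaviors, if world models can be audited to tolerance $\gamma$ with $V$ episodes, then one can be learned to tolerance $\widetilde O(\gamma)$ with $\widetilde O(V^2/\gamma^3)$ episodes. The auditor may be adaptive, may let the model choose its experiments, and need accept only an exact model. The inequality has no dependence on the horizon or on the number of observations, actions or behaviors. Its proof identifies a combinatorial parameter, the *block dimension*, which determines the cost of learning up to logarithms and powers of the tolerance. The exponent two is optimal. Attaining it requires adaptive exploration, since a fixed exploration plan can need about $V^3$ episodes. With resets, or with randomized behaviors, auditing can be exponentially cheaper than learning.

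## 1 Introduction

World models are meant to replace real experience with imagined experience. The replacement is justified only after the model has been checked, and checking consumes real experience too. The net value of a model is therefore the gap between two costs: auditing it, and learning an equally useful one without it.

Zhu et al. (2026) make the first cost explicit. Their Dual-Frontier agent promotes a behavior when its predicted advantage exceeds a certified error, and it reuses one audit for all later comparisons. Their reusable audit estimates every transition row in total variation, so it collects enough data to learn the world. Their lower bound concerns a single comparison in a three-state world. These results leave open whether a reusable certificate can be far cheaper than learning.

There is reason to hope so. A correct model tells the auditor which histories occur, how to reach them and what to expect there. A learner has to discover all of this, and exploration is usually the expensive part of interactive learning. We show that these advantages together are worth no more than a square root. The results are:

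- **A universal law.** For every class of deterministic behaviors, learning a world model from episodes costs at most about the square of auditing one (Theorem 1).
- **The cost of learning, class by class.** The block dimension bounds this cost from both sides, and its square root bounds the cost of every audit from below (Theorems 2 and 3).
- **Optimality.** The exponent two cannot be lowered, and learners that fix their exploration in advance cannot get below three (Proposition 1).
- **Where trust is cheap.** Exponential savings appear once the auditor can replay the randomness of the world or of the behaviors (Proposition 2).

## 2 Related Work

**Auditing world models.** Besides Zhu et al. (2026), recent work studies audits of surrogates in design (Ma and Zhao, 2026), policy ranking under model error (Ariq and Ahmad, 2026), and instance-optimal certification of a policy improvement from logs (Wang, 2026). We compare the best possible audit with the best possible learner for an arbitrary class of behaviors.

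**Testing versus learning.** Testing identity to a distribution on $d$ points takes order $\sqrt d$ samples, while learning takes order $d$ (Paninski, 2008; Valiant and Valiant, 2017). Gerber and Polyanskiy (2024) observed a quadratic relation in several models, and Jia and Polyanskiy (2025) proved one for orthosymmetric convex Gaussian sequence models. Related questions arise in PAC verification (Goldwasser et al., 2021; Mutreja and Shafer, 2023) and in testing against a class of distinguishers (Bun et al., 2026). These quadratic relations concern passive samples. Our auditors choose their experiments. For noiseless queries, Hegedűs (1995) relates certification to learning, with a factor logarithmic in the size of the concept class.

**Evaluating a class of behaviors.** Kearns et al. (1999) evaluate a class using trajectory trees or uniformly random actions. Jia et al. (2023) introduced spanning capacity. For Markov worlds with a simulator, they bound the cost of finding a near-optimal policy below by the capacity and above by the capacity times $\log|\Pi|$, up to horizon and accuracy factors. The preprint arXiv:2612.24588 studies when the online version of that problem is sample-efficient. Product bounds of this kind can be cubic in the audit cost, so a finer parameter is needed. We also use heavy-path decomposition (Sleator and Tarjan, 1983) and standard Rademacher arguments.

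## 3 Set up

Observations and actions lie in countable sets. An episode is a sequence $(o_1,a_1,\ldots,o_H,a_H,y)$, where $y\in\{0,1\}$ records success. A *node* is a prefix $(o_1,a_1,\ldots,o_h,a_h)$ with $0\le h\le H$. It is a *leaf* if $h=H$.

A *world* $M$ gives the law of the next observation at each non-leaf node, and a success probability $r(z)$ at each leaf $z$. A *world model* $\widehat M$ is an object of the same type. This is the history-as-state interface of Zhu et al. (2026, Appendix A.2), with a terminal reward. No Markov property is assumed.

A *behavior* chooses each action from the history so far, and $J_M(\pi)$ is its success probability. Fix a nonempty countable class $\Pi$ of deterministic behaviors, and put
$$
d_\Pi(M,\widehat M)=\sup_{\pi\in\Pi}\,|J_M(\pi)-J_{\widehat M}(\pi)|.
$$
Prediction errors that affect no return in $\Pi$ are ignored.

**Definition 1 (Audit cost and learning cost).** An algorithm interacts with an unknown world $M$ through complete episodes. It may be randomized and adaptive, and it may run behaviors outside $\Pi$.

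- An *auditor* is given all of $\widehat M$. For every $\widehat M$, it must accept with probability at least $0.9$ when $M=\widehat M$, and reject with probability at least $0.9$ when $d_\Pi(M,\widehat M)>\gamma$.
- A *learner* is given no model. For every $M$, it must output $\widehat M$ with $d_\Pi(M,\widehat M)\le\gamma$ with probability at least $0.9$.

Let $\mathsf V(\gamma)$ and $\mathsf L(\gamma)$ be the least worst-case numbers of episodes for the two tasks.

Requiring an auditor to accept approximately correct models would only increase $\mathsf V$. Throughout, $C$ in a bound denotes an absolute constant.

**Theorem 1 (Square-root law).** *Let $0<\gamma\le1/4$, suppose $V=\mathsf V(\gamma)$ is finite, and put $\lambda=\log_2(2V/\gamma)$. Then*
$$
\mathsf L\bigl(C\gamma\lambda^4\bigr)\;\le\;C\,\gamma^{-3}\,V^2\,\lambda^{12}.
$$

The learned model supports everything that the certificate supports. Write $\varepsilon=C\gamma\lambda^4$, and promote $\pi_1$ over $\pi_0$ when the predicted advantage exceeds $2\varepsilon$. On one event of probability $0.9$, every promotion within $\Pi$ is a true improvement, and every true advantage above $4\varepsilon$ is promoted. This holds for any number of adaptively chosen comparisons.

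## 4 The Block Dimension

### 4.1 A common obstruction to auditing and learning

A *scenario* $\omega$ assigns an observation to each non-leaf node. A deterministic behavior $\pi$ then reaches one leaf, written $\pi(\omega)$.

**Definition 2 (Block dimension).** A *block system* with $N$ rows and $c$ columns consists of scenarios $\omega_1,\ldots,\omega_N$ and, for each row $t$, pairwise disjoint sets of leaves $A_{t1},\ldots,A_{tc}$. Scenarios may repeat and blocks may be empty. For independent uniform signs $\sigma_t$, let
$$
Z_i(\sigma)=\sup_{\pi\in\Pi}\frac1N\Bigl|\sum_{t=1}^N\sigma_t\,\mathbb I\{\pi(\omega_t)\in A_{ti}\}\Bigr|.
$$
For $\eta\in(0,1]$, the block dimension $D_\eta$ is the supremum of $cN$ over systems with $\frac1c\sum_i\mathbb E Z_i\ge\eta$.

Each column is a learning problem of size $N$. An episode meets at most one block, so the columns cannot share evidence.

**Theorem 2 (Necessary evidence).** *For every $\eta\in(0,1]$,*
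$$
D_\eta\le \frac{C\log^2(2/\eta)}{\eta}\,\mathsf V(\eta/4)^2
\qquad\text{and}\qquad
D_\eta\le \frac{C\log(2/\eta)}{\eta}\,\mathsf L(\eta/8).
$$

The first bound extends the collision argument of identity testing. To expose hidden rewards in a column, the auditor must enter one of its blocks twice. It may steer toward a column, but the world picks the row. Thus $k$ episodes give about $k^2/N$ repeated rows, to be divided among $c$ columns. Appendix A gives both proofs.

### 4.2 Learning at the block dimension

**Theorem 3 (Sufficient evidence).** *Let $\eta\in(0,1]$, suppose $D=D_\eta$ is finite, and put $b=\lfloor\log_2D\rfloor+2$. Then*
$$
\mathsf L\bigl(104\,b^4\eta\bigr)\le C\,\eta^{-2}\,D\,\log^{10}(2D/\eta).
$$

A part of the world on which the class has complexity $2^j$ needs about $2^j$ visits. By Definition 2, there are at most about $D/2^j$ disjoint such parts. The difficulty is that their location depends on the unknown world, and a behavior that looks complex on a sample may merely have overfit it.

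The learner passes through at most $b^2$ successively finer views of an episode. In each view it holds a short list of candidate sets that nearly cover every behavior. It greedily removes the complex candidates and samples them more heavily. On what remains, small samples determine every behavior up to small error, and these samples supply the list for the next view. The greedy step is analyzed over all its choices at once, which limits it to $b$ rounds of fresh data. Appendix B gives the full proof.

**Proof of Theorem 1.** Take $\eta=4\gamma$. Theorem 2 gives $D_\eta\le C\gamma^{-1}\lambda^2V^2$, so $b$ and $\log(2D_\eta/\eta)$ are $O(\lambda)$. Apply Theorem 3, and use that $\mathsf L$ is nonincreasing. ∎

## 5 Limits of the Law

### 5.1 The exponent and the need for adaptive exploration

Call a learner *nonadaptive* if it chooses the behaviors for all its episodes, possibly at random, before seeing any data.

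**Proposition 1 (Optimal exponents).**

*(a) For every $d$ there is a class with $\mathsf V(\gamma)=O(\sqrt d/\gamma^2)$ and $\mathsf L(1/16)=\Omega(d)$.*

*(b) For every prime $q$ there is a class with $\mathsf V(\gamma)\le\operatorname{poly}(1/\gamma)\sqrt q\log q$ for which every nonadaptive learner with tolerance $1/16$ needs $\Omega(q^{3/2})$ episodes.*

Part (a) is the classical identity-testing gap. With $\gamma=\log^{-5}d$, it shows that the exponent in Theorem 1 cannot be lowered. Part (b) shows that Theorem 1 cannot be obtained by fixing an exploration distribution and applying a result about passive samples.

### 5.2 When trust is exponentially cheaper

A *reset query* names a node and returns one sample of what follows it. The row audit of Zhu et al. uses this kind of access.

**Proposition 2 (Replay breaks the law).**

*(a) There is a deterministic class that can be audited with $\operatorname{poly}(H/\gamma)$ reset queries, while learning to tolerance $1/16$ needs $\Omega(2^H)$ reset queries.*

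*(b) There is a class of randomized behaviors with $\mathsf V(\gamma)\le\operatorname{poly}(1/\gamma)$ and $\mathsf L(1/16)=\Omega(2^H)$.*

Similar effects are known for conditional sampling (Bhattacharyya and Chakraborty, 2018) and for verifying smooth bandit strategies (Christ et al., 2025). Appendix C proves both propositions.

The law also needs the class to be fixed independently of the model. If the model names the single rewarding sequence among $2^H$ action sequences, that one proposal can be checked in $O(\gamma^{-2})$ episodes. Such a check certifies nothing about other proposals.

## 6 Conclusion

An agent that acts through episodes, assumes nothing about the world, and wants a reusable certificate for deterministic behaviors saves at most a square root by being given a world model. Larger savings need something more, such as resets, randomized behaviors, structural assumptions, or certificates limited to the model's own proposals.

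The result has three limitations. It compares worst-case costs, so a particular model may be cheaper to audit. The learner is not computationally efficient. Its tolerance exceeds the auditor's by a polylogarithmic factor, and we do not know whether a constant factor suffices.

## A Necessary Evidence: Proof of Theorem 2

Fix a block system with $\frac1c\sum_i\mathbb EZ_i\ge\eta$. Each world below draws a hidden uniform row $t$ afresh in every episode and produces observations according to $\omega_t$. Such a mixture is a world in the sense of Section 3, because the conditional law of $t$ given a history does not depend on the behavior. Unless specified otherwise, $y$ is a fair coin.

### A.1 Auditing

Let $\widehat M$ have a fair coin at every leaf. Let $M_{i,\sigma}$ instead return $y=(1+\sigma_t)/2$ when the row is $t$ and the leaf lies in $A_{ti}$. Then
$$
d_\Pi(M_{i,\sigma},\widehat M)=Z_i(\sigma)/2.
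$$
Take $i$ and $\sigma$ uniform. Since $Z_i\le1$, this distance exceeds $\eta/4$ with probability at least $\eta/2$.

Majority voting gives an auditor with both error probabilities at most $\eta/8$ that uses $k\le C\log(2/\eta)\mathsf V(\eta/4)$ episodes. Given $\widehat M$, it rejects with probability at least $3\eta/8$ in the random world $M_{i,\sigma}$. It rejects with probability at most $\eta/8$ in $\widehat M$.

For fixed $i$, couple the two interactions using the same rows and the same auditor randomness. Define $\sigma_t$ by the coin that $\widehat M$ returns the first time an episode with row $t$ ends in $A_{ti}$, and draw the unused signs independently. The interactions agree unless, in $\widehat M$, two episodes have the same row $t$ and both end in $A_{ti}$. Call this event $E_i$.

A given pair of episodes has the same row with probability $1/N$. The blocks of a row are disjoint, so the pair can witness $E_i$ for at most one $i$. Hence
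$$
\frac\eta4\le\frac1c\sum_i\mathbb P(E_i)\le\frac{k^2}{2cN},
$$
and $cN\le2k^2/\eta$. ∎

### A.2 Learning

Repeat a learner of tolerance $\eta/8$ independently $O(\log(2/\eta))$ times, and take the median predicted return of each behavior. This gives an estimate $\widehat J$ with $\mathbb E\|\widehat J-J_M\|\le\eta/4$ in every world, where the norm is the supremum over $\Pi$. Let $n$ be its number of episodes.

Give every block an independent sign $\sigma_{ti}$, and return $y=(1+\sigma_{ti})/2$ there. Let $n_i$ count the blocks visited in column $i$. Condition on the whole interaction, including the rows, and on all signs outside column $i$. The unvisited signs in column $i$ remain independent and uniform. So $J_M$ is a fixed function plus the symmetric random function
$$
X(\pi)=\frac1{2N}\sum_{t\text{ unvisited}}\sigma_{ti}\,\mathbb I\{\pi(\omega_t)\in A_{ti}\}.
$$
Since $\|f-X\|+\|f+X\|\ge2\|X\|$ for every $f$,
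$$
\frac\eta4\ge\mathbb E\|X\|\ge\frac12\Bigl(\mathbb EZ_i-\frac{\mathbb En_i}N\Bigr).\tag{1}
$$
Averaging over $i$ and using $\sum_in_i\le n$ gives $n\ge\eta cN/2$. ∎

## B Sufficient Evidence: Proof of Theorem 3

Fix $\eta$, $D$ and $b$ as in the theorem, and note that $D<2^{b-1}$. The true world $M$ defines a random scenario $\omega$ by an independent draw at each non-leaf node. For every deterministic behavior, $\pi(\omega)$ has the law of the leaf reached in a real episode.

### B.1 Views and thin sets

**Default actions.** For a node $v$, let $\kappa(v)$ be the supremum over scenarios of the number of distinct leaves $\pi(\omega)$, $\pi\in\Pi$, that extend $v$. Let $\kappa$ be its value at the root. A system with one row and singleton blocks shows that $\kappa\le D$.

Scenarios can be chosen separately on disjoint subtrees, so $\sum_a\kappa(v,o,a)\le\kappa(v)$ for every $o$. At each history $(v,o)$, fix a *default* action maximizing $\kappa(v,o,a)$, and call every other action a *deviation*. A deviation reduces $\kappa(\cdot)$ by a factor of at least two. So a member of $\Pi$ makes at most $G=\lceil\log_2\kappa\rceil\le b-1$ deviations in any episode.

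**Spines and exits.** Let $\pi^g$ copy $\pi$ until it has made $g$ deviations and play default actions afterwards. Call $z=\pi^g(\omega)$ the *spine*. The *exit* of $\pi$ from $z$ is the first step along $z$ at which $\pi$ prescribes a different action, together with that action. It is "none" if no such step exists.

For fixed $g$ and $z$, distinct exits lead to distinct leaves in any scenario containing $z$. So at most $\kappa$ exits occur among members of $\Pi$ with spine $z$. Give them distinct binary codes of length $G$, and append a zero to every code.

**Views.** In *view* $(g,s)$, the *cell* of $\pi$ in $\omega$ is the pair $(z,w)$, where $z=\pi^g(\omega)$ and $w$ consists of the first $s$ bits of the exit code. We use the views in the order
$$
(0,0),\ldots,(0,G+1),\ (1,0),\ldots,(G-1,G+1),\ (G,0).
$$
There are $(G+1)^2\le b^2$ of them. In the first view all behaviors have the same cell. In the last view the cell is the leaf $\pi(\omega)$.

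Fix a view, and identify each $\pi\in\Pi$ with the set of its cells over all scenarios. Only pairs belonging to some $\pi$ are called cells. A cell $u=(z,w)$ is *present* in $\omega$ if $\omega$ produces the observations along $z$. Let $M(u)$ be the probability of this event, and extend $M$ additively to sets of cells. The following facts hold.

- **(V1)** The cell of $\pi$ in $\omega$ is the only element of $\pi$ present in $\omega$. Indeed, a present spine of $\pi$ must equal $\pi^g(\omega)$, and the exit depends only on $\pi$ and the spine. Consequently $M(\pi\cap A)$ is the probability that the cell of $\pi$ lies in $A$.
- **(V2)** The cell of $\pi$ in $\omega$ is determined by $\omega$ and the leaf $\pi(\omega)$.
- **(V3)** Two behaviors with the same cell in $\omega$ in view $(g,G+1)$ have the same cell in $\omega$ in view $(g+1,0)$. They share a spine and an exit, and an exit other than "none" is deviation number $g+1$.

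**Thin sets.** A set of cells is *thin* if its cells have distinct spines and one deterministic behavior agrees with all those spines. Every $\pi\in\Pi$ is thin, as witnessed by $\pi^g$. Subsets of thin sets are thin. A thin set has at most one present cell in any scenario, so its mass is at most one. The *width* of a set is the least number of thin sets whose union it is.

An *$\ell$-batch* on $A$ is a Poisson process on $A$ with intensity $\ell M$. For thin $A$, it is obtained by running the witnessing behavior a $\operatorname{Poisson}(\ell)$ number of times. Each episode records the cell of $A$ whose spine was reached, if there is one. For $A$ of width $k$, do this independently on $k$ disjoint thin parts. The expected cost is $k\ell$ episodes, and each episode yields at most one cell.

### B.2 Complexity and concentration

For a finite multiset $S$ of cells, with an independent sign for each point, put
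$$
\operatorname{Rad}(S)=\mathbb E_\sigma\sup_{\pi\in\Pi}\Bigl|\sum_{u\in S}\sigma_u\mathbb I\{u\in\pi\}\Bigr|.
$$
Adding a point increases $\operatorname{Rad}$ by an amount in $[0,1]$, by Jensen's inequality and the triangle inequality. For thin $A$, let $F_\ell(A)=\mathbb E\operatorname{Rad}(S)/\ell$, where $S$ is an $\ell$-batch on $A$.

**Lemma 1.** *Let $\ell$ be a positive integer, let $A$ be thin, and let $S$ be an $\ell$-batch on $A$.*

*(i) $M(A)\le eF_1(A)$.*

*(ii) $\displaystyle\mathbb E\sup_{\pi,\pi'\in\Pi}\Bigl[M\bigl((A\cap\pi)\setminus\pi'\bigr)-\tfrac1\ell\bigl|(S\cap\pi)\setminus\pi'\bigr|\Bigr]\le4F_\ell(A)$.*

*(iii) In the last view, where each sampled leaf $z$ comes with its outcome $y_z$,*
$$
\mathbb E\sup_{\pi\in\Pi}\Bigl|\tfrac1\ell\sum_{z\in S\cap\pi}y_z-\sum_{z\in A\cap\pi}M(z)r(z)\Bigr|\le2F_\ell(A).
$$

*(iv) If $A_1,\ldots,A_p$ are disjoint thin sets with $\frac1p\sum_iF_\ell(A_i)\ge2\eta$, then $p\ell\le D$.*

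*Proof.* (i) A 1-batch has exactly one point with probability $M(A)e^{-M(A)}\ge M(A)/e$. In that case $\operatorname{Rad}=1$.

(ii) By Jensen's inequality, replacing the population term by an independent batch can only increase the expectation. The difference of two $\ell$-batches is a $2\ell$-batch with independent uniform signs. It therefore has the law of a sum of two independent signed $\ell$-batches. So the left side is at most
$$
\frac2\ell\,\mathbb E\sup_{\pi,\pi'}\sum_{u\in S}\sigma_u\bigl[\mathbb I\{u\in\pi\}-\mathbb I\{u\in\pi'\}\bigr]_+ .
$$
The contraction principle states that $\mathbb E\sup_x\sum_t\sigma_t\varphi(x_t)\le\mathbb E\sup_x\sum_t\sigma_tx_t$ for 1-Lipschitz $\varphi$ and any bounded set of vectors $x$ (Ledoux and Talagrand, 1991, Chapter 4). It removes the positive part, and the bound follows.

(iii) Use the same symmetrization. Deleting the points with $y_z=0$ cannot increase $\operatorname{Rad}$.

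(iv) For independent random scenarios $\omega_t$, let
$$
f_i(N)=\mathbb E\sup_\pi\Bigl|\sum_{t\le N}\sigma_t\,\mathbb I\{\text{the cell of }\pi\text{ in }\omega_t\text{ lies in }A_i\}\Bigr|.
$$
By thinness and (V1), $\ell F_\ell(A_i)=\mathbb Ef_i(N)$ for $N\sim\operatorname{Poisson}(\ell)$. The function $f_i$ is nondecreasing and subadditive, so
$$
\mathbb Ef_i(N)\le\mathbb E\lceil N/\ell\rceil\, f_i(\ell)\le2f_i(\ell).
$$
Thus the average of $f_i(\ell)/\ell$ over $i$ is at least $\eta$. Fix a realization of $\omega_1,\ldots,\omega_\ell$ for which the corresponding conditional average is at least $\eta$. Let $A_{ti}$ consist of the leaves $\pi(\omega_t)$ whose cell lies in $A_i$. By (V2), these blocks are well defined and disjoint within each row. Definition 2 gives $p\ell\le D$. ∎

**Lemma 2.** *Let $Z$ be a function of a Poisson process of total intensity at most $\mu$. Suppose that adding a point changes $Z$ by at most one. For $0<\zeta\le1$,*
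$$
\mathbb P\{|Z-\mathbb EZ|>\zeta\mu\}\le4e^{-\zeta^2\mu/36}.
$$

*Proof.* Put $x=\zeta\mu/3$. If $x<\sqrt\mu$, the bound exceeds one, so assume $x\ge\sqrt\mu$. Let $N$ be the number of points. The Poisson tail bound gives
$$
\mathbb P\{|N-\mathbb EN|>x\}\le2e^{-x^2/(2(\mu+x))}\le2e^{-x^2/(4\mu)}.
$$
Outside this event $N\le2\mu$. Given $N$, the points are independent, and replacing one changes $Z$ by at most two. With $h(N)=\mathbb E[Z\mid N]$, the bounded-differences inequality gives $|Z-h(N)|\le x$ except with probability $2e^{-x^2/(4\mu)}$. Finally, $h$ is 1-Lipschitz, so $|h(N)-\mathbb EZ|\le|N-\mathbb EN|+\sqrt\mu\le2x$. ∎

### B.3 Parameters and the invariant

Let $n\ge100$ be the episode budget, to be chosen in B.7. Set
$$
\Lambda=9b\ln(n+1),\qquad\zeta=\frac\eta{7b},\qquad\nu=\Bigl\lceil\frac{108\Lambda}{\zeta^2}\Bigr\rceil,\qquad K=4bD.
$$
*Levels* $i,j$ range over $\{0,\ldots,b-1\}$.

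**Definition 3 (Cover).** An *$\epsilon$-cover* of a view consists of regions $W_i$ and families $\mathcal C_i$ of thin subsets of $W_i$, called *candidates*. Each family contains the empty set, and:

1. $W_i$ has width at most $K2^{-i}$;
2. $\ln|\mathcal C_i|\le\Lambda2^i$;
3. every $\pi\in\Pi$ has candidates $C_i,C_i'\in\mathcal C_i$ with $M\bigl(\pi\setminus\bigcup_i(C_i\cup C_i')\bigr)\le\epsilon$.

The learner knows the regions and the families. It need not know which candidates belong to a given $\pi$. In the first view, the set of all cells is thin. Taking it as $W_0$ and as the only nonempty candidate, with the other regions empty, gives a $0$-cover.

All data are collected in *draws*. A draw at levels $(i,j)$ is made on a region of width at most $K2^{-\max(i,j)}$. It consists of $m=\nu2^{\max(i,j)-j}$ independent $\ell$-batches $S_1,\ldots,S_m$, where $\ell=2^j$. Its expected cost is at most $\nu K$.

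Before each draw we specify, for each $p\ge1$, at most $\exp(2p\Lambda2^i)$ statistics of *order* $p$. Such a statistic depends only on the points in a fixed union of $p$ thin sets, and it changes by at most one when a point is added. Call the draw *good* if every statistic of order $p$ is within $\zeta pm\ell$ of its mean.

Regard the batches as one Poisson process and apply Lemma 2 with $\mu=pm\ell\ge p\nu2^i$. Conditionally on the past, the draw fails to be good with probability at most
$$
\sum_{p\ge1}4\exp\bigl(2p\Lambda2^i-3p\Lambda2^i\bigr)\le8e^{-\Lambda}.\tag{2}
$$
Until B.7 we assume that all draws are good and that the budget is not exceeded.

### B.4 Sorting cells by complexity

**Lemma 3.** *Given a cover and a level $i$, the learner can use $b^2$ draws to find regions*
$$
W_i=R_{i0}\supseteq R_{i1}\supseteq\cdots\supseteq R_{ib}=\varnothing
$$
*with two properties. First, $R_{i,j+1}$ is contained in a union of at most $D2^{-j}$ members of $\mathcal C_i$. Second, with $B_{ij}=R_{ij}\setminus R_{i,j+1}$,*
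$$
F_{2^j}(C\cap B_{ij})\le3\eta\qquad\text{for every }C\in\mathcal C_i\text{ and every level }j.\tag{3}
$$

*Proof.* Suppose $R_{ij}$ has been built. Its width is at most $K2^{-i}$, and also at most $2D2^{-j}$ if $j\ge1$. So draws at levels $(i,j)$ can be made on it. Let $\ell=2^j$ and $\mathcal C=\{C\cap R_{ij}:C\in\mathcal C_i\}$.

Start with $R=\varnothing$ and perform rounds $k=1,\ldots,b$. In round $k$, make a fresh draw and define
$$
\widehat F_k(A)=\frac1{m\ell}\sum_{a=1}^m\operatorname{Rad}(S_a\cap A),\qquad\theta_k=2\eta+6k\zeta.
$$
While some $C\in\mathcal C$ has $\widehat F_k(C\setminus R)>\theta_k$, add $C$ to $R$. Call the newly added set $C\setminus R$ a *piece*. Let $p_k$ be the number of pieces in round $k$. Pieces are thin and pairwise disjoint.

Let $R^0$ be the value of $R$ at the start of round $k$. For any sequence $C_1,\ldots,C_p$ in $\mathcal C$, put $A_t=C_t\setminus(R^0\cup C_1\cup\cdots\cup C_{t-1})$. These sets are disjoint, so $m\ell\sum_t\widehat F_k(A_t)$ is a statistic of order $p$. There are at most $|\mathcal C_i|^p$ sequences. A good draw therefore gives, for all sequences of all lengths,
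$$
\Bigl|\sum_{t\le p}\bigl(\widehat F_k(A_t)-F_\ell(A_t)\bigr)\Bigr|\le\zeta p.\tag{4}
$$

*There are few pieces.* By (4), the pieces of round $k$ have average $F_\ell$ at least $\theta_k-\zeta\ge2\eta$. Lemma 1(iv), applied to the pieces of all rounds together, gives $\sum_kp_k\le D/\ell$.

*Their number halves each round.* When round $k$ ends, every candidate has $\widehat F_k(C\setminus R)\le\theta_k$. By monotonicity, each piece $A$ of round $k+1$ has $\widehat F_k(A)\le\theta_k$. Apply (4) for round $k$ to the choices of round $k$, and also to those choices followed by the choices of round $k+1$. Subtracting gives the second inequality in
$$
(\theta_{k+1}-\zeta)\,p_{k+1}\le\sum_{A\text{ in round }k+1}F_\ell(A)\le\theta_kp_{k+1}+\zeta(2p_k+p_{k+1}).
$$
Since $\theta_{k+1}-\theta_k=6\zeta$, we obtain $p_{k+1}\le p_k/2$.

Hence $p_b\le D2^{1-b}<1$, and the last round adds nothing. Applying (4) in that round with $p=1$ gives
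$$
F_\ell(C\setminus R)\le\theta_b+\zeta\le3\eta\qquad\text{for all }C\in\mathcal C.
$$
Set $R_{i,j+1}=R$. For $j=b-1$ we have $D/\ell<1$, so this region is empty. ∎

### B.5 Short lists of behaviors

For $j\ge1$ put $R_j=\bigcup_iR_{ij}$. By Lemma 3, it is contained in a union of at most $2bD2^{-j}$ candidates.

**Lemma 4.** *Given an $\epsilon$-cover and the regions of Lemma 3, the learner can use at most $b^2$ further draws to find lists $\Pi_j\subseteq\Pi$, for $1\le j<b$, with $|\Pi_j|\le(n+1)^{8b2^j}$ and the following property. Every $\pi\in\Pi$ has representatives $\pi_j\in\Pi_j$ such that*
$$
M\Bigl(\pi\setminus\bigcup_{j\ge1}(\pi_j\cap R_j)\Bigr)\le\epsilon+52b^2\eta.\tag{5}
$$

*Proof.* For each $i$ and each $j\ge1$, make a draw at levels $(i,j)$ on $R_{ij}$. For $T=C\cap B_{ij}$ with $C\in\mathcal C_i$, define
$$
\Delta_a(T)=\sup_{\pi,\pi'\in\Pi}\Bigl[M\bigl((T\cap\pi)\setminus\pi'\bigr)-\tfrac1\ell\bigl|(S_a\cap T\cap\pi)\setminus\pi'\bigr|\Bigr].
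$$
Taking $\pi=\pi'$ shows that $\Delta_a(T)\ge0$. By (3) and Lemma 1(ii), its mean is at most $12\eta$.

Both $\ell\sum_a\Delta_a(T)$ and $\sum_a|S_a\cap T|$ are statistics of order one. On a good draw, the averages over $a$ of $\Delta_a(T)$ and $|S_a\cap T|$ are at most $13\eta$ and $2\ell$. So $\Delta_a(T)/(13\eta)+|S_a\cap T|/(2\ell)$ has average at most two. Some batch $a(T)$ therefore satisfies
$$
\Delta_{a(T)}(T)\le26\eta,\qquad|S_{a(T)}\cap T|\le4\ell.\tag{6}
$$

Consider every set of at most $8b2^j$ sampled cells that is contained in some member of $\Pi$. For each, put one such member into $\Pi_j$. At most $n$ cells have been sampled, which gives the size bound.

Now fix $\pi$ and its $2b$ candidates from Definition 3. A candidate of level $i$ is partitioned by the sets $B_{ij}$. This produces $2b$ sets $T$ for each $j$, and $2b^2$ in total.

For $j=0$, Lemma 1(i) and (3) give $M(T)\le3e\eta\le26\eta$.

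For $j\ge1$, take the union of $S_{a(T)}\cap T\cap\pi$ over the $2b$ sets $T$ with this $j$. It has at most $8b2^j$ cells and is contained in $\pi$. So it is contained in some $\pi_j\in\Pi_j$. For the pair $(\pi,\pi_j)$, the empirical term in $\Delta_{a(T)}(T)$ vanishes. By (6),
$$
M\bigl((T\cap\pi)\setminus\pi_j\bigr)\le26\eta.
$$
Also $T\subseteq R_j$. Summing the losses over the $2b^2$ sets proves (5). ∎

### B.6 Passing to the next view

We turn (5) into an $(\epsilon+52b^2\eta)$-cover of the next view. Level zero is left empty, and the empty set is added to every family. By (V1), condition 3 follows once we check this implication in every scenario: if the old cell of $\pi$ lies in $\pi_j\cap R_j$, then its new cell lies in one of at most two candidates determined by $\pi_j$.

**From $(g,s)$ to $(g,s+1)$.** For a set $A$ of old cells and $x\in\{0,1\}$, let $A^x$ be the set of new cells $(z,wx)$ with $(z,w)\in A$. If $A$ is thin, so is $A^x$. Put
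$$
W_j=R_j^0\cup R_j^1,\qquad\mathcal C_j=\{(\pi'\cap R_j)^x:\pi'\in\Pi_j,\ x\in\{0,1\}\}.
$$
The width of $W_j$ is at most $4bD2^{-j}=K2^{-j}$. The implication holds because the new cell extends the old one by a bit.

**From $(g,G+1)$ to $(g+1,0)$.** Every exit code ends in zero. So each candidate $(\pi'\cap R_j)^x$ created on entering view $(g,G+1)$ is a subset of $\pi'$ in that view. The present region $R_j$ is therefore contained in the union of a known list of at most $2bD2^{-j}$ members of $\Pi$.

Let $W_j$ be the union of these same behaviors, read as sets of cells in the new view. Each is thin, so condition 1 holds. Put
$$
\mathcal C_j=\{\pi'\cap W_j:\pi'\in\Pi_j\}.
$$
If the old cell of $\pi$ lies in $\pi_j\cap R_j$, then $\pi$ shares it with $\pi_j$ and with a behavior on the list. By (V3), it shares its new cell with both. So the new cell lies in $\pi_j\cap W_j$. Here one candidate per level suffices.

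In both cases $|\mathcal C_j|\le2|\Pi_j|+1\le\exp(\Lambda2^j)$, which is condition 2.

### B.7 Estimation and total cost

By induction, the learner reaches the last view with an $\epsilon$-cover, where $\epsilon\le52b^2(b^2-1)\eta$. This cover needs only one candidate per level. Apply Lemma 3 once more, and make one more draw at each pair of levels $(i,j)$ on $R_{ij}$, keeping the outcomes $y$.

For a tuple $\mathbf C=(C_0,\ldots,C_{b-1})$ with $C_i\in\mathcal C_i$, put
$$
T_{ij}=\Bigl(C_i\setminus\bigcup_{i'<i}C_{i'}\Bigr)\cap B_{ij}.
$$
These sets partition $\bigcup_iC_i$. By (3) and monotonicity, $F_{2^j}(T_{ij})\le3\eta$. The set $T_{ij}$ depends only on $C_0,\ldots,C_i$, so it takes at most $\exp(2\Lambda2^i)$ values. Using the draw at $(i,j)$, define
$$
\widehat v(T_{ij},\pi)=\frac1{m\ell}\sum_{a=1}^m\ \sum_{z\in S_a\cap T_{ij}\cap\pi}y_z,\qquad v(T_{ij},\pi)=\sum_{z\in T_{ij}\cap\pi}M(z)r(z).
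$$
The quantity $m\ell\sup_\pi|\widehat v-v|$ is a statistic of order one. By Lemma 1(iii), its mean is at most $6\eta m\ell$. On a good draw, $|\widehat v-v|\le7\eta$ for all $\pi$ and all tuples.

Set
$$
\widehat J(\pi)=\max_{\mathbf C}\sum_{i,j}\widehat v(T_{ij},\pi).
$$
The sum $\sum_{i,j}v(T_{ij},\pi)$ is at most $J_M(\pi)$ for every tuple. It is at least $J_M(\pi)-\epsilon$ for the tuple supplied by the cover. Therefore
$$
\sup_\pi|\widehat J(\pi)-J_M(\pi)|\le\epsilon+7b^2\eta\le52b^4\eta.
$$
Output any world whose returns on $\Pi$ are all within $52b^4\eta$ of $\widehat J$. The true world is one such world. The output satisfies $d_\Pi(M,\widehat M)\le104b^4\eta$.

It remains to bound the cost and the failure probability. The learner stops with an arbitrary output if it would exceed $n$ episodes, or if a run of the greedy procedure produces more than $D/\ell$ pieces. The second rule keeps the width bounds valid even after a bad draw, and it is never triggered while all draws are good.

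There are at most $b^2(b^3+b^2)\le2b^5$ draws. The expected number of episodes they request is at most $2b^5\nu K$. Choose $n$ to be the least integer with $n\ge100$ and $n\ge40b^5\nu K$. Since $\nu=O(b^3\eta^{-2}\ln(n+1))$ and $K=4bD$,
$$
n=O\bigl(\eta^{-2}D\log^{10}(2D/\eta)\bigr).
$$
By Markov's inequality, the budget is exceeded with probability at most $1/20$. By (2), some draw is bad with probability at most $16b^5(n+1)^{-9b}\le1/20$. The learner succeeds with probability at least $0.9$. ∎

## C Optimality and Separations

We use two facts. First, identity to a known distribution on $d$ points can be tested against total variation distance $\beta$ with $O(\sqrt d/\beta^2)$ samples and constant error probability (Valiant and Valiant, 2017). Repetition reduces the error.

Second, suppose that $N$ leaves carry independent uniform deterministic outcomes and all other leaves carry fair coins. Suppose also that, for every subset of these $N$ leaves, some behavior in the class reaches each leaf of the subset with probability $1/N$ and avoids the rest. The supremum $Z$ over these behaviors is always at least $1/2$. The argument for (1), with $\eta=1/2$, then gives:

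> $(\ast)$ A constant number of runs of a learner with tolerance $1/16$ must uncover at least $N/4$ of these outcomes in expectation.

### C.1 Proof of Proposition 1

**(a)** Take $H=1$, $d$ observations, two actions and all deterministic behaviors. Under a uniformly random action, an episode has $4d$ possible values. If $d_\Pi(M,\widehat M)>\gamma$, its laws in the two worlds are more than $\gamma/2$ apart in total variation. Identity testing gives the audit. For learning, use uniform observations, place the hidden outcomes on action $1$, and apply $(\ast)$ with $N=d$.

**(b)** Take $H=1$, observations in $\mathbb F_q^2$, and actions $\{0,\ldots,c\}$ with $c=\lfloor\sqrt q\rfloor$. For each $j\in\{1,\ldots,c\}$ and each subset $S$ of a line of slope $j$, include the behavior $\pi_{j,S}$ that plays $j$ on $S$ and $0$ elsewhere. Let $p$ be the observation law and $v(o,a)=p(o)r(o,a)$, with hats for the model. Then
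$$
J_M(\pi_{j,S})=\sum_ov(o,0)+\sum_{o\in S}\bigl(v(o,j)-v(o,0)\bigr).\tag{7}
$$

*The auditor.* Put $\beta=\gamma/11$. Draw $O(\beta^{-4}\log q)$ observations from $(p+\widehat p)/2$, and let $\widetilde p$ be their empirical law. By Hoeffding's inequality and a union bound, with probability $0.99$ it is $\beta$-accurate on every line with at most $4/\beta^2$ points deleted.

Let $P=\{o:\widetilde p(o)>\beta^2/4\}$, so $|P|\le4/\beta^2$. Call a line $L$ *heavy* if $\widetilde p(L\setminus P)\ge\beta$. Two lines share at most one point. So $k=\lceil2/\beta\rceil$ heavy lines would have total mass at least $k\beta-k^2\beta^2/8>1$, and there are fewer than $k$.

The auditor accepts if all the following checks pass. Their error probabilities are set to sum to at most $0.05$.

- For each heavy line with slope $j\in\{1,\ldots,c\}$, play $0$ or $j$ at random, merge all episodes off the line into one symbol, and test identity at distance $\beta$.
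- Estimate $v(o,a)$ to within $\beta^3/8$ for all $o\in P$ and all $a$, and estimate $\sum_ov(o,0)$ to within $\beta/2$. Require the estimates to match the model to the same precision.

The cost is $\operatorname{poly}(1/\gamma)\sqrt q\log q$. If no step errs, an exact model passes.

Conversely, suppose no step errs and all checks pass. The first sum in (7) has error at most $\beta$. For each $a\in\{0,j\}$, the sum of $v(o,a)$ over $S\cap P$ has error at most $\beta$. The sum over $S\setminus P$ has error at most $2\beta$ on a heavy line. On any other line its error is at most $4\beta$, because $p(L\setminus P)+\widehat p(L\setminus P)\le4\beta$. The total error is at most $11\beta=\gamma$.

*Nonadaptive learners.* Choose $j$ uniformly from $\{1,\ldots,c\}$ and then a uniform line of slope $j$. Let observations be uniform on that line, and place the hidden outcomes on action $j$ along it. Any single observation is uniform on the plane and independent of $j$. So a behavior chosen in advance plays $j$ with probability at most $1/c$. Thus $n$ episodes uncover at most $n/c$ outcomes in expectation. Applying $(\ast)$ for each line and averaging gives $n=\Omega(cq)$. ∎

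### C.2 Proof of Proposition 2

**(a)** Use binary observations and actions. Let $\Pi$ contain all behaviors that play $0$ before the last step and then play an arbitrary function of $o_1,\ldots,o_H$. With uniform observations, $(\ast)$ applies with $N=2^H$. Each reset query uncovers at most one outcome, which gives the learning bound.

For a node $u$, let $\delta(u)$ be the absolute difference between the Bernoulli parameters of $M$ and $\widehat M$ at $u$. Coupling the two worlds until they first disagree gives
$$
|J_M(\pi)-J_{\widehat M}(\pi)|\le\sum_{h=0}^H\mathbb E_{\widehat M,\pi}\,\delta(u_h),
$$
where $u_h$ is the node at depth $h$. Let $\rho$ play $0$ before the last step and randomize the last action. Under any $\pi\in\Pi$, each node has at most twice its probability under $\rho$.

Choose $h$ uniformly and simulate $u_h$ in $\widehat M$ under $\rho$. If $d_\Pi(M,\widehat M)>\gamma$, then $\mathbb E\delta(u_h)>\beta$, where $\beta=\gamma/(2H+2)$. So $\delta(u_h)>\beta/2$ with probability at least $\beta/2$. Simulate $O(1/\beta)$ such nodes and estimate each true parameter to within $\beta/4$ by resets. Reject if some estimate differs from the model by more than $\beta/4$. This is a valid audit with $O(\beta^{-3}\log(2/\beta))$ queries.

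**(b)** Use one observation and two actions. Let each behavior choose its first $H-1$ actions uniformly and its last action by an arbitrary function of them. Then $(\ast)$ applies with $N=2^{H-1}$.

If $d_\Pi(M,\widehat M)>\gamma$, a uniformly random leaf has $\mathbb E\delta>\gamma/2$. The auditor can return to any leaf by repeating its actions. The test in (a), applied to uniform leaves with $\beta=\gamma/2$, therefore uses only $\operatorname{poly}(1/\gamma)$ ordinary episodes. ∎
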